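\documentclass[twocolumn,pra,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ns}{{\bar N}_{\rm S}}
\newcommand{\nb}{{\bar N}_{\rm B}}
\newcommand{\nt}{{\bar N}_{\rm T}}

\begin{document}

\title{Universality of receivers built from displacements and vacuum-or-not tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A null-and-test receiver displaces $n$ optical modes, asks non-destructively whether all of them are in vacuum, undoes the displacement, and repeats until the answer is yes. We ask which measurements such a receiver can make. With ideal components, it can approximate every measurement with finitely many outcomes, using a list of displacements fixed in advance and no squeezers, interferometers or ancilla modes. On the $d$-dimensional space of states below a total photon-number cutoff, a number of tests polynomial in $d$, the number of outcomes and the inverse accuracy suffices, while some pairs of orthogonal states require $\Omega(d^2/(n\ln d))$ tests. When the states to be discriminated are mixtures of coherent states, we give an explicit design in which the displacements are sampled from the ensemble itself. If any sequence of $T_0$ rank-one tests has error probability $\epsilon$, then $T$ sampled tests have error probability at most $4\epsilon+T_0/T$, and the factor $4$ is sharp for this design. Cox \emph{et al.} conjectured that code word nulling attains the Holevo information of binary-phase displaced thermal states. We show that nulling only the code words achieves no positive rate, whereas nulling code words plus simulated noise preserves the error exponent of every such code. The number of tests in these communication settings is exponential in the block length.
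\end{abstract}

\maketitle

\section{Introduction}

The quantum limits of optical communications are proved with measurements that are specified only as operators on long code words. Much of receiver design consists of finding a short list of physical operations that reproduces one of these measurements. One of the shortest lists has two entries: coherent displacement, and the non-destructive {\em vacuum-or-not} (VON) measurement~\cite{Oi13}. Wilde, Guha, Tan and Lloyd showed that nulling the candidate code words in turn, and testing for vacuum each time, attains the capacity of the pure-loss channel~\cite{Wil12}.

With thermal noise the received states are mixed. The channel ${\cal N}_\eta^{\nb}$ acts as ${\hat a}_{\rm R}=\sqrt{\eta}\,{\hat a}_{\rm S}+\sqrt{1-\eta}\,{\hat a}_{\rm E}$, where the environment mode is thermal with mean photon number $\nb$. It therefore adds
\begin{equation}
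\nt=(1-\eta)\nb
\end{equation}
noise photons to each received mode. For a transmitter limited to $\ns\ll1$ photons per mode and $\nb\gg1$, pre-shared entanglement raises the capacity by a factor of about $\ln(1/\ns)$, to the entanglement-assisted capacity $C_{\rm E}$~\cite{BSST,HW,Hol04,Shi20}. Cox, Zhuang, Gagatsos, Bash and Guha proposed to reach $C_{\rm E}$ with a VON back-end placed after an array of sum-frequency generation (SFG) gates and two-mode squeezers~\cite{Cox22}. Their argument uses a conjecture, stated in their Appendix~E, that code word nulling with VON tests remains capacity-achieving for binary-phase displaced thermal states.

In both proposals a `not vacuum' outcome is meant to leave the light almost unchanged, so that the next guess can be checked. This leaves open a more basic question. If the displacements may be chosen freely, {\em which measurements can displacements and VON tests perform, and how many tests do they need?}

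In this paper, we show that they approximate every finite-outcome measurement. All operations are assumed ideal, and every test acts on all the modes. Section~\ref{sec:review} defines the receiver and reviews earlier work. It also shows that the conjecture fails if only code words are nulled. In Section~\ref{sec:universal} we use the disturbance caused by `not vacuum' outcomes to steer the state. This gives universality with a number of tests polynomial in the dimension $d$ of the input space, the number of outcomes and the inverse accuracy. We also prove a worst-case lower bound of order $d^2/(n\ln d)$ for $n$ modes. In Section~\ref{sec:random} we treat mixtures of coherent states. For these, a random list of displacements comes within a factor of four of the minimum error probability, up to a term that decays inversely with the number of tests. Section~\ref{sec:comm} applies both designs to communications, with no SFG front-end.

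\section{Sequential receivers for optical communications}\label{sec:review}

\subsection{Null-and-test receivers}

For $\alpha\in\mathbb{C}^n$, let $\ket{\alpha}=D(\alpha)\ket{0}$ be the $n$-mode coherent state, and write
\begin{equation}
P_\alpha=\kb{\alpha}{\alpha},\qquad Q_\alpha=I-P_\alpha .
\end{equation}
A {\em test} at $\alpha$ consists of $D(-\alpha)$, the VON measurement on all $n$ modes, and $D(\alpha)$. Its measurement operators are $P_\alpha$ (`vacuum') and $Q_\alpha$ (`not vacuum').

A {\em null-and-test receiver} is a list of amplitudes $\alpha_1,\ldots,\alpha_T$ with labels $m_1,\ldots,m_T$ and a default label $m_0$. It performs the tests in order, and announces $m_t$ if the first vacuum outcome occurs at step $t$. If none occurs, it announces $m_0$. The list may be drawn at random beforehand. Adaptivity would add nothing, because a vacuum outcome leaves the known state $\ket{\alpha_t}$, and only one measurement record can precede it.

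Stopping at step $t$ has POVM element $\kb{g_t}{g_t}$, where $\ket{g_t}=Q_{\alpha_1}\cdots Q_{\alpha_{t-1}}\ket{\alpha_t}$. These vectors lie in the span of the tested states, and the elements sum to at most $I$. Hence
\begin{equation}
\sum_{t=1}^T\Tr\kb{g_t}{g_t}\le\dim{\rm span}\{\ket{\alpha_t}\}\le T .
\label{eq:trace}
\end{equation}

We denote by $\Pi$ the projector onto states with at most $k\ge1$ photons in total, and by
\begin{equation}
d=\Tr\Pi=\binom{n+k}{k}
\end{equation}
its rank. Note that $d>k$. Chebyshev's inequality for the Poisson distribution gives
\begin{equation}
\|\Pi\ket{\alpha}\|\le 2/|\alpha|\qquad\text{if }|\alpha|^2\ge2k ,
\label{eq:far}
\end{equation}
and we also use $|\langle\alpha|\beta\rangle|=e^{-|\alpha-\beta|^2/2}\le2/|\alpha-\beta|$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. Except in Section~\ref{sec:comm}, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $n$.

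\subsection{Earlier receiver designs and control methods}

The work closest to ours falls into four groups:
\begin{enumerate}
\item {\bf Sequential decoding}---Lloyd, Giovannetti and Maccone attained the Holevo information of mixed states by testing eigenvectors of the code word states, interleaved with typical-subspace projections~\cite{LGM} (see also~\cite{Sen}). In thermal noise these eigenvectors are displaced Fock states. The VON realization of~\cite{Wil12} is for pure states. These results concern the rates of random codes.

\item {\bf Minimum-error receivers}---The Dolinar receiver attains the Helstrom minimum error probability for two coherent states~\cite{Hel76}, and a receiver containing a quantum computer does so for any finite set of them~\cite{daS13}. The square-root measurement is within a factor of two of the minimum for every ensemble~\cite{BK}, but it does not come with an optical circuit. The SFG and correlation-to-displacement front-ends~\cite{Zhu17,Shi22} reduce entanglement-assisted problems to the discrimination of noisy coherent states.

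\item {\bf Randomly ordered tests}---Bene Watts and Bostanci studied projective tests sampled with replacement~\cite{WB}. Under a promise on the acceptance probabilities, they showed that the first test to accept is a good one with at least a small constant probability. Random products of projections also underlie the randomized Kaczmarz method~\cite{SV}, and guessing the noise is an established classical decoding strategy~\cite{GRAND}.

\item {\bf Zeno and holonomic control}---Frequent projections transport a subspace and produce a geometric unitary~\cite{Kato,AV,Bur13}. Holonomies and Zeno projections can both yield universal control~\cite{ZR,Bur14}. Oscillators can be controlled by combining displacements with photon-number-selective operations~\cite{Rai10,Kra15}. Oi pointed to VON measurements, with displacements and squeezing, as a possible source of projections for holonomies~\cite{Oi14}.
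\end{enumerate}
We use the sampling idea of the third group and the transport idea of the fourth. To our knowledge, the universality of the vacuum test with displacements alone, the bounds on its cost, and the comparison of sampled tests with the minimum error probability are new.

\subsection{Code word nulling in thermal noise}\label{sec:fail}

Consider $K$ equally likely code words, each received as an $n$-mode displaced thermal state $\rho_m$ with $\nt>0$ noise photons per mode. Then $\|\rho_m\|=(1+\nt)^{-n}$. Suppose every test nulls the mean field of some code word. The tested states span at most $K$ dimensions, so by Eq.~\eqref{eq:trace} the vacuum outcomes contribute at most $(1+\nt)^{-n}$ to the success probability. The default label contributes at most $1/K$. Thus
\begin{equation}
P_{\rm success}\le(1+\nt)^{-n}+1/K ,
\label{eq:fail}
\end{equation}
whatever the order of the tests and however often they are repeated. No positive rate is achievable. The conjecture of~\cite{Cox22} is therefore false if code word nulling is understood as in~\cite{Wil12}. The following sections show that the obstacle lies entirely in the choice of displacements.

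\section{Receiver design for an arbitrary measurement}\label{sec:universal}

\begin{theorem}\label{thm:universal}
There is an absolute constant $c$ with the following property. Let $\{\Lambda_m\}_{m=1}^K$ be a POVM on $n$ modes with $K\ge2$, let $k\ge1$, and let $0<\epsilon<1$. Then some null-and-test receiver with
\begin{equation}
T\le(dK/\epsilon)^c,\qquad |\alpha_t|\le(dK/\epsilon)^c
\end{equation}
satisfies
\begin{equation}
\sum_{m=1}^K\big|\Pr(m|\rho)-\Tr\Lambda_m\rho\big|\le\epsilon
\label{eq:accuracy}
\end{equation}
for every state $\rho$ with at most $k$ photons.
\end{theorem}

A state with $\Tr\rho(I-\Pi)\le\gamma$ is within $2\sqrt\gamma$ in trace norm of its normalized truncation. For such a state, Eq.~\eqref{eq:accuracy} holds with $\epsilon+4\sqrt\gamma$ on the right. Letting $k\to\infty$, we see that for {\em every} finite ensemble of $n$-mode states, the infimum of the error probability over null-and-test receivers is the Helstrom minimum.

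\subsection{Steering with `not vacuum' outcomes}

After a `not vacuum' outcome at $\alpha$, the state has no component along $\ket\alpha$. If $\alpha$ is moved in small steps, a vacuum outcome is unlikely, and the state rotates so as to stay orthogonal to $\ket\alpha$. A closed path thus applies a unitary. The next proposition says that a large class of unitaries can be reached in this way, at a controlled cost.

We say that a vector or operator has {\em weight at most $B$} over a set $\cal X$ if it is a norm limit of finite sums $\sum_ic_ix_i$ with $x_i\in{\cal X}$, $c_i\in\mathbb{C}$ and $\sum_i|c_i|\le B$.

\begin{proposition}\label{prop:steer}
Fix $\beta_0\in\mathbb{C}^n$ and put $Q=Q_{\beta_0}$. Let $B,R\ge1$ and $0<\delta<1$. Suppose $H$ is Hermitian and has weight at most $B$ over
\[
\big\{Q\kb{\alpha}{\beta}Q:\ |\alpha-\beta_0|\le R,\ |\beta-\beta_0|\le R\big\}.
\]
Then there are $T=O(B^8R^{24}\delta^{-11})$ amplitudes, each within $R+O(1)$ of $\beta_0$, such that
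\begin{equation}
\big\|Q_{\alpha_T}\cdots Q_{\alpha_1}-e^{iH}Q\big\|\le\delta .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:steer}. To apply it, we need to know that Fock states have small weight over coherent states.

For a unit vector $u\in\mathbb{C}^n$, let ${\hat a}_u^\dagger=\sum_iu_i{\hat a}_i^\dagger$ and $\ket{j_u}=({\hat a}_u^\dagger)^j\ket0/\sqrt{j!}$. Let $du$ be the uniform probability measure on the unit sphere, and let $d_j$ be the dimension of the $j$-photon subspace. By Schur's lemma, $\int du\,\kb{l_u}{j_u}$ equals $\delta_{lj}/d_j$ times the projector onto that subspace. So any unit vector $\ket w$ with exactly $j$ photons, $1\le j\le k$, satisfies
\begin{equation}
\ket w=\frac{d_j}{c_j}\int du\,\langle j_u|w\rangle\,\ket{\sqrt j\,u},
\label{eq:fock}
\end{equation}
where $\ket{\sqrt j\,u}$ is a coherent state and $c_j^2=e^{-j}j^j/j!\ge1/(e\sqrt j)$. Cauchy--Schwarz gives $\int du\,|\langle j_u|w\rangle|\le d_j^{-1/2}$. Hence $\ket w$ has weight at most $\sqrt{d_j}/c_j\le2d$ over coherent states of amplitude at most $\sqrt k$. The vacuum has weight at most one.

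\subsection{Structure of the receiver}

The receiver has two stages. The first steers the input into a superposition of widely separated coherent states, which serve as pointer positions. The second tests these positions one at a time.

Let $\ket{e_1},\ldots,\ket{e_d}$ be the Fock basis of the range of $\Pi$. Number the $J=dK$ vectors $(\Pi\Lambda_m\Pi)^{1/2}\ket{e_i}$ as $\ket{w_1},\ldots,\ket{w_J}$, and let $m(j)$ be the outcome from which $\ket{w_j}$ came. Then
\begin{equation}
\sum_{j:\,m(j)=m}\kb{w_j}{w_j}=\Pi\Lambda_m\Pi .
\label{eq:refine}
\end{equation}
For $\ket\psi=\sum_iy_i\ket{e_i}$, put $x_j=\langle w_j|\psi\rangle$. The map $(y,0)\mapsto(0,x)$ is an isometry, so it extends to a unitary $e^{ih}$ on $\mathbb{C}^d\oplus\mathbb{C}^J$, with $h$ Hermitian and $\|h\|\le\pi$.

Fix a unit vector $u$, let $r=C_0J^3/\epsilon$ for a large absolute constant $C_0$, and set
\begin{equation}
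\beta_j=(j+1)\,r\,u,\qquad 0\le j\le J .
\end{equation}
Let $Q=Q_{\beta_0}$. Let $F$ be the map from $\mathbb{C}^d\oplus\mathbb{C}^J$ to the $n$-mode Hilbert space whose columns are $Q\ket{e_1},\ldots,Q\ket{e_d},Q\ket{\beta_1},\ldots,Q\ket{\beta_J}$, and define
\begin{equation}
H=FhF^\dagger .
\end{equation}
By Eq.~\eqref{eq:fock}, $H$ satisfies the hypothesis of Proposition~\ref{prop:steer} with $B=\pi(2J)^2(2d)^2$ and $R=Jr$.

The first stage is the list given by that proposition for $\delta=1/r$. Its labels, and the default label, are arbitrary. The second stage tests $\beta_1,\ldots,\beta_J$ with labels $m(1),\ldots,m(J)$. The number of tests and the amplitudes are bounded by a fixed power of $J/\epsilon$, as Theorem~\ref{thm:universal} requires.

\subsection{Performance evaluation}

It remains to prove Eq.~\eqref{eq:accuracy}. By convexity we may take $\rho=\kb\psi\psi$.

By Eq.~\eqref{eq:far}, any two distinct vectors among the $\ket{e_i}$ and $\ket{\beta_0},\ldots,\ket{\beta_J}$ have overlap at most $2/r$. Therefore $\|F^\dagger F-I\|=O(J/r)$. Since $HF=F(hF^\dagger F)$,
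\begin{equation}
e^{iH}F=Fe^{ihF^\dagger F}=Fe^{ih}+O(J/r).
\end{equation}
Apply both sides to $(y,0)$, and note that $F(y,0)=Q\ket\psi$. The unnormalized state that survives the first stage is then
\begin{equation}
\ket{\chi_0}=\sum_{j=1}^Jx_j\ket{\beta_j}+O(J/r),
\end{equation}
where the error is measured in norm.

Let $\ket{\chi_j}=Q_{\beta_j}\ket{\chi_{j-1}}$. The operator $Q_{\beta_j}$ removes the $j$-th term, changes the sum of the later terms by at most $2J/r$, and does not increase the error. By induction,
\begin{equation}
\ket{\chi_j}=\sum_{l>j}x_l\ket{\beta_l}+O(J^2/r).
\end{equation}
So the receiver stops at pointer $j$ with probability
\begin{equation}
|\langle\beta_j|\chi_{j-1}\rangle|^2=|x_j|^2+O(J^2/r).
\end{equation}
Because $\sum_j|x_j|^2=1$, all other ways of terminating have total probability $O(J^3/r)$. Grouping the pointers by Eq.~\eqref{eq:refine}, the left side of Eq.~\eqref{eq:accuracy} is $O(J^3/r)$. This is at most $\epsilon$ when $C_0$ is large enough, which proves Theorem~\ref{thm:universal}.

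\subsection{A lower bound on the number of tests}

The exponent $c$ produced by this proof is large, and we have not determined the best one. It cannot be less than two.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ with the following property. For all $n,k\ge1$, there are two states with at most $k$ photons and orthogonal supports such that, for equal priors, every null-and-test receiver with
\begin{equation}
T\le c_1\frac{d^2}{n\ln d}
\label{eq:lower}
\end{equation}
has error probability at least $1/3$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound is $d^{2-o(1)}$ when either $n$ or the ratio $k/n$ is held fixed. If arbitrary rank-one tests were allowed, testing a basis of the smaller support would distinguish the same states perfectly in at most $d/2$ steps. In these regimes, the restriction to displacements thus costs a factor of nearly $d$ in the worst case. We show next that mixtures of coherent states avoid this dimensional factor.

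\section{Receiver design for mixtures of coherent states}\label{sec:random}

\subsection{Structure of the receiver}

Suppose message $m\in\{1,\ldots,K\}$ has prior $p_m$ and is received as
\begin{equation}
\rho_m=\int\kb\alpha\alpha\,d\mu_m(\alpha),
\label{eq:classical}
\end{equation}
where $\mu_m$ is a probability measure on $\mathbb{C}^n$. The {\em random nulling} receiver builds its list by simulating the source. Independently for each $t$, it draws the label $m_t$ from the prior, and then draws $\alpha_t$ from $\mu_{m_t}$. For displaced thermal states, $\alpha_t$ is a random code word plus a fresh sample of Gaussian noise. No optimization or diagonalization is involved.

Let $P_{\rm e}(T)$ be the error probability with $T$ tests, averaged over the list. Some fixed list does at least as well as this average.

\begin{theorem}\label{thm:random}
Let the states have the form~\eqref{eq:classical}, and let $\{\Lambda_m\}$ be any POVM, with error probability $\epsilon$ on this ensemble. Then random nulling with default label $m_0$ satisfies
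\begin{equation}
P_{\rm e}(T)\le4\epsilon+\frac1T\sum_{m\ne m_0}\Tr\Lambda_m .
\label{eq:main}
\end{equation}
Moreover, $\limsup_{T\to\infty}P_{\rm e}(T)\le4\epsilon$ even if the traces are infinite.
\end{theorem}

The POVM appears only in the analysis. Apart from the choice of $m_0$, the same receiver competes with all POVMs at once.

\subsection{Performance evaluation}

We work in the real Hilbert space of Hermitian Hilbert--Schmidt operators, with $\langle X,Y\rangle=\Tr XY$. Let $(m',\alpha)$ be one draw of a label and an amplitude, and let $\E$ denote the average over it. The average effect of a `not vacuum' outcome is
\begin{equation}
\Phi(X)=\E\,Q_\alpha XQ_\alpha .
\end{equation}
Each map $X\mapsto Q_\alpha XQ_\alpha$ is an orthogonal projection on this Hilbert space. Thus $\Phi$ is self-adjoint and $0\le\Phi\le1$. Expanding $Q_\alpha=I-P_\alpha$ gives
\begin{equation}
\langle X,(1-\Phi)X\rangle=\E\big[2\bra\alpha X^2\ket\alpha-\bra\alpha X\ket\alpha^2\big].
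\label{eq:form}
\end{equation}

Put $A_m=p_m\rho_m$. This operator is the weighted input for message $m$. It is also $\E[1_{m'=m}P_\alpha]$, the average POVM element for a vacuum outcome with label $m$. Let $s_m(T)$ be the probability that $m$ is sent, that a vacuum outcome occurs within $T$ tests, and that the first one has label $m$. By independence of the draws,
\begin{equation}
s_m(T)=\sum_{t=0}^{T-1}\langle A_m,\Phi^tA_m\rangle .
\end{equation}
For $\phi\in[0,1]$ we have
\begin{equation}
\Big(1-\phi+\frac1T\Big)\sum_{t=0}^{T-1}\phi^t=1-\phi^T+\frac1T\sum_{t=0}^{T-1}\phi^t\ge1 .
\end{equation}
Let ${\cal M}=1-\Phi+1/T$, which is positive and invertible. For every Hermitian Hilbert--Schmidt $X$,
\begin{equation}
s_m(T)\ge\langle A_m,{\cal M}^{-1}A_m\rangle\ge2\langle A_m,X\rangle-\langle X,{\cal M}X\rangle .
\end{equation}
The first inequality is the spectral theorem. The second follows by expanding $\|{\cal M}^{-1/2}A_m-{\cal M}^{1/2}X\|_2^2\ge0$. With Eq.~\eqref{eq:form}, this reads
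\begin{equation}
p_m-s_m(T)\le\Delta_m(X)+\frac{\Tr X^2}{T},
\label{eq:permessage}
\end{equation}
where
\begin{align}
\Delta_m(X)={}&p_m-2\Tr A_mX\nonumber\\
&+\E\big[2\bra\alpha X^2\ket\alpha-\bra\alpha X\ket\alpha^2\big].
\end{align}

The function $\Delta_m$ makes sense for all bounded $X$. Take $X=\Pi\Lambda_m\Pi$ in Eq.~\eqref{eq:permessage}, let $T\to\infty$, and then let the cutoff $k\to\infty$. Since $X\to\Lambda_m$ strongly, dominated convergence gives
\begin{equation}
p_m-s_m(\infty)\le\Delta_m(\Lambda_m).
\label{eq:infinite}
\end{equation}

A message $m\ne m_0$ contributes exactly $p_m-s_m(T)$ to $P_{\rm e}(T)$. By Eq.~\eqref{eq:permessage} and $\Lambda_m^2\le\Lambda_m$, this is at most $\Delta_m(\Lambda_m)+\Tr\Lambda_m/T$. The message $m_0$ is decoded wrongly only if the first vacuum outcome has another label. Its contribution is therefore at most $p_{m_0}-s_{m_0}(\infty)\le\Delta_{m_0}(\Lambda_{m_0})$.

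Finally, we have $\sum_m\Lambda_m^2\le I$, and Jensen's inequality gives
\begin{equation}
\E\sum_m\bra\alpha\Lambda_m\ket\alpha^2\ge\E\bra\alpha\Lambda_{m'}\ket\alpha^2\ge(1-\epsilon)^2 .
\end{equation}
Consequently,
\begin{align}
\sum_m\Delta_m(\Lambda_m)&\le1-2(1-\epsilon)+2-(1-\epsilon)^2\nonumber\\
&=4\epsilon-\epsilon^2 .
\end{align}
This proves Eq.~\eqref{eq:main}. Using Eq.~\eqref{eq:infinite} for every $m$ proves the last assertion of Theorem~\ref{thm:random}.

No special property of coherent states was used. The theorem holds for any ensemble and any decomposition of its states into pure states, provided the receiver can test those pure states.

\subsection{Comparison with optimal receivers}

Let $\epsilon_{\rm H}$ denote the Helstrom minimum error probability of the ensemble~\eqref{eq:classical}.

\begin{enumerate}
\item {\bf Number of tests}---Consider any receiver that makes $T_0$ rank-one projective tests and stops at the first positive result. It may use ancillas and arbitrary unitaries, as long as each test has rank one on the whole system. Each stopping event has a POVM element of trace at most one on the input. If this receiver has error probability $\epsilon$, random nulling with the same default label has
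\begin{equation}
P_{\rm e}(T)\le4\epsilon+T_0/T .
\end{equation}
For $\epsilon>0$, it thus reaches error $5\epsilon$ with $\lceil T_0/\epsilon\rceil$ tests. The overhead does not depend on the number of modes or messages.

\item {\bf Dimension}---Suppose $\sum_m\Tr A_m(I-\Pi)\le\gamma$. Replace the elements of an optimal POVM by $\Pi\Lambda_m\Pi$, and assign $I-\Pi$ to $m_0$. Apply the triangle inequality to the family of operators $(I-\Lambda_m)^{1/2}\Pi A_m^{1/2}$, writing $\Pi=I-(I-\Pi)$. The new error probability is at most $\gamma+(\sqrt{\epsilon_{\rm H}}+\sqrt\gamma)^2\le2\epsilon_{\rm H}+3\gamma$. Hence
\begin{equation}
P_{\rm e}(T)\le8\epsilon_{\rm H}+12\gamma+d/T .
\label{eq:dimension}
\end{equation}
The dependence on $d$ is linear, in contrast with Theorem~\ref{thm:lower}.

\item {\bf Sharpness of the factor four}---Take two equally likely coherent states with squared overlap $0<z<1$. With probability $1/2$ the first test is on the wrong state, and it then gives vacuum with probability $z$. After any `not vacuum' outcome, the state is the vector in their span orthogonal to the state just tested. Repeating that test does nothing, and switching to the other test gives vacuum with probability $1-z$. Summing the geometric series,
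\begin{equation}
P_{\rm e}(\infty)=\frac12\Big[z+\frac{z(1-z)^2}{1-z^2}\Big]=\frac{z}{1+z}.
\end{equation}
Since $\epsilon_{\rm H}=(1-\sqrt{1-z})/2$, the ratio $P_{\rm e}(\infty)/\epsilon_{\rm H}$ tends to $4$ as $z\to0$.
\end{enumerate}

\section{Receivers for noisy and entanglement-assisted communications}\label{sec:comm}

\subsection{Binary phase modulation}

Displaced thermal states have the form~\eqref{eq:classical}. So do the return-idler states of~\cite{Cox22}, which arise from phase modulation of two-mode squeezed vacuum with $\ns>0$, whenever the channel is entanglement breaking:
\begin{equation}
\nt\ge\eta .
\label{eq:EB}
\end{equation}
To see this, let $\zeta$ and $\nu$ be independent zero-mean circular complex Gaussians with variances $\ns$ and $\nt-\eta$. For modulation phase $\theta$, set
\begin{equation}
\alpha_{\rm I}=\zeta,\qquad\alpha_{\rm R}=e^{i\theta}\sqrt{\eta(1+1/\ns)}\;\zeta^*+\nu .
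\label{eq:dither}
\end{equation}
The average of $\kb{\alpha_{\rm R},\alpha_{\rm I}}{\alpha_{\rm R},\alpha_{\rm I}}$ is a zero-mean Gaussian state. Its mean photon numbers are $\eta\ns+\nt$ and $\ns$, its cross correlation is $\langle{\hat a}_{\rm R}{\hat a}_{\rm I}\rangle=e^{i\theta}\sqrt{\eta\ns(\ns+1)}$, and the moments $\langle{\hat a}_{\rm R}^2\rangle$, $\langle{\hat a}_{\rm I}^2\rangle$ and $\langle{\hat a}_{\rm R}^\dagger{\hat a}_{\rm I}\rangle$ vanish. It is therefore the received state.

At each step, Bob picks a code word at random, samples Eq.~\eqref{eq:dither} independently for each mode pair, and tests all return and idler modes together. These modes interact only through the VON measurement.

In both the unassisted and the assisted setting, the total photon number in the $n$ received modes is a sum of independent counts. Their distributions have exponential tails and do not depend on the phases. For any $E>0$, a Chernoff bound gives a cutoff $k=O(n)$ with $\gamma\le2^{-nE}$, and $d\le2^{n+k}$. Here the constants depend on $E$ and on the source and channel parameters. By Eq.~\eqref{eq:dimension}, every binary-phase code with $\epsilon_{\rm H}\le2^{-nE}$ is decoded with
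\begin{equation}
P_{\rm e}(T)\le21\cdot2^{-nE},\qquad T=\lceil d\,2^{nE}\rceil=2^{O(n)} .
\end{equation}

Random nulling thus preserves the error exponent of each such code, whether random or structured. By the classical-quantum coding theorem~\cite{Hol98,SW}, it attains the Holevo information of binary-phase displaced thermal states. The conjecture of~\cite{Cox22} therefore becomes true once simulated noise is added to the nulling field. Under condition~\eqref{eq:EB}, random nulling also attains the Holevo information of the binary-phase return-idler states, which was found numerically in~\cite{Cox22} to approach $C_{\rm E}$ at low signal-to-noise ratio.

\subsection{Arbitrary encodings}

Theorem~\ref{thm:universal} needs neither phase modulation nor condition~\eqref{eq:EB}. Take any code in which Bob's share of the entanglement is stored in finitely many bosonic modes. The theorem replaces its decoder by a null-and-test receiver, with an arbitrarily small increase in error probability. Applying this to the codes of the entanglement-assisted coding theorem~\cite{BSST,HW,Hol04} shows that null-and-test receivers achieve every rate below $C_{\rm E}$, for all $\eta$, $\ns$ and $\nb$. The encoder here is the one supplied by the coding theorem, and we make no claim about its optical structure.

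\section{Conclusion}

Displacements and one kind of yes-or-no test suffice to approximate every finite-outcome measurement on finitely many modes of light. For mixtures of coherent states, a list sampled from the ensemble is already within a factor of four of the minimum error probability in the limit of many tests.

These results assume exact, lossless operations, and block codes require exponentially many tests. They describe what the architecture can do, and are not a proposal for a practical decoder. Questions for future work include (1) the optimal power of $d$ in Theorem~\ref{thm:universal}, which we have only shown to be finite and at least two, (2) whether the Helstrom minimum itself can be approached for mixtures of coherent states with nearly linearly many tests, and (3) how the costs change when tests may act on subsets of the modes, in which case Eqs.~\eqref{eq:trace} and~\eqref{eq:fail} and Theorem~\ref{thm:lower} do not apply.

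\appendix

\section{Synthesis of unitaries from `not vacuum' outcomes}\label{app:steer}

Here we prove Proposition~\ref{prop:steer}. Conjugation by a displacement shifts all test amplitudes equally, so we may take $\beta_0=0$. We first build a family of rank-one phase gates. We then express $H$ in terms of conjugates of their generators, and finally apply a product formula.

\subsection{Transport along a polygon}

Consider a segment $\alpha(s)=\alpha(0)+su$ with $|u|=1$, and put $\ket{j;s}=D(\alpha(0))D(su)\ket{j_u}$. Since $D(su)=\exp[s({\hat a}_u^\dagger-{\hat a}_u)]$,
\begin{equation}
\partial_s\ket{0;s}=\ket{1;s},\quad\partial_s\ket{1;s}=\sqrt2\,\ket{2;s}-\ket{0;s}.
\label{eq:ladder}
\end{equation}
Write $P(s)=P_{\alpha(s)}=\kb{0;s}{0;s}$ and $Q(s)=I-P(s)$. Kato's transport~\cite{Kato} is the unitary solution of $W'=AW$, $W(0)=I$, with the bounded generator
\begin{equation}
A=[P',P]=\kb{1;s}{0;s}-\kb{0;s}{1;s}.
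\label{eq:kato}
\end{equation}
By Eq.~\eqref{eq:ladder}, $W(s)\ket{0;0}=\ket{0;s}$, so $W(s)Q(0)=Q(s)W(s)$. The transport along a polygon is the product of the transports along its sides. Reversing a path inverts its transport.

For a step of length $\tau$, both $Q(s+\tau)Q(s)$ and $W(s+\tau)W(s)^\dagger Q(s)$ equal
\[
Q(s)-\tau\kb{0;s}{1;s}+O(\tau^2).
\]
The constant is absolute, because the norms of the derivatives of $P$ do not depend on the position, the direction or $n$. Both operators are contractions, so the errors of successive steps add. Now test along a polygon of length $\ell$, including its vertices, with steps of at most $\tau$. The product of the `not vacuum' operators is
\begin{equation}
W\,Q_{\rm start}+O(\ell\tau),
\label{eq:zeno}
\end{equation}
where $W$ is the transport along the polygon.

\subsection{Rank-one phase gates}

For the ray $\alpha(s)=su$ from the origin, define
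\begin{equation}
\ket{v(s,u)}=W(s)^\dagger\ket{1;s}.
\end{equation}
These are unit vectors orthogonal to the vacuum. Let $\cal V$ be the set of all of them with $0\le s\le R$ and $|u|=1$. A {\em phase gate} is a unitary $\exp(i\theta\kb vv)$ with $v\in{\cal V}$. Phase gates commute with $Q_0$.

\begin{lemma}\label{lem:gate}
For any phase gate $U$ and $0<\delta'<1$, some product of $O(R^2/\delta'+\delta'^{-3})$ operators $Q_\alpha$, with $|\alpha|\le R+O(1)$, is within $\delta'$ of $UQ_0$.
\end{lemma}

\begin{proof}
Let $v=v(s,u)$ and $\theta\in[0,2\pi]$. Use coordinates $\alpha=su+(x+iy)u$, and put $A_x=[\partial_xP,P]$ and $A_y=[\partial_yP,P]$. Consider the counterclockwise loop around $[0,\xi]^2$ starting at $x=y=0$. Expanding the ordered exponential to second order, its transport is
\[
I+\xi^2\big(\partial_xA_y-\partial_yA_x-[A_x,A_y]\big)+O(\xi^3).
\]
Direct differentiation gives $\partial_xA_y-\partial_yA_x=-2[\partial_xP,\partial_yP]$. The derivatives of $P$ anticommute with $2P-I$, so $A_x=(\partial_xP)(2P-I)$, and likewise for $A_y$. Hence $[A_x,A_y]=-[\partial_xP,\partial_yP]$. At $x=y=0$,
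\begin{align*}
\partial_xP&=\kb{1;s}{0;s}+\kb{0;s}{1;s},\\
\partial_yP&=i\kb{1;s}{0;s}-i\kb{0;s}{1;s}.
\end{align*}
The transport around the square is therefore
\begin{equation}
I+2i\xi^2\big(\kb{1;s}{1;s}-\kb{0;s}{0;s}\big)+O(\xi^3).
\end{equation}

Go around the square $N$ times, with $2N\xi^2=\theta$. On the range of $Q(s)$ this applies $\exp(i\theta\kb{1;s}{1;s})$, up to an error $O(N\xi^3)=O(N^{-1/2})$. Precede these loops by the ray from $0$ to $su$, and follow them by its reverse. The transport of the resulting polygon, multiplied by $Q_0$, is $UQ_0+O(N^{-1/2})$.

Take $N$ to be a large multiple of $\delta'^{-2}$. The polygon then has $O(\delta'^{-2})$ sides and length $\ell=O(R+1/\delta')$. By Eq.~\eqref{eq:zeno}, $O(\ell^2/\delta'+\delta'^{-2})$ tests suffice.
\end{proof}

\subsection{Decomposition of the Hamiltonian}

We need two properties of $\cal V$.

\begin{lemma}\label{lem:V}
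(i) If $|\alpha|\le R$, then $Q_0\ket\alpha$ has weight at most $\sqrt{\pi/2}$ over $\cal V$. (ii) Any two vectors of $\cal V$ are joined by a path in $\cal V$ of length at most $6R$.
\end{lemma}

\begin{proof}
On the ray in direction $u$, Eq.~\eqref{eq:kato} gives
\begin{equation}
\partial_sW^\dagger=-W^\dagger A=-\kb{v(s,u)}{0;s}+\kb{0}{1;s}.
\label{eq:Wdagger}
\end{equation}
Let $\alpha=Su$ with $0\le S\le R$. Multiply by $Q_0$ on the left and by $\ket\alpha$ on the right, and integrate from $0$ to $S$. Since $W(S)^\dagger\ket\alpha=\ket0$, we obtain
\begin{equation}
Q_0\ket\alpha=\int_0^Se^{-(S-s)^2/2}\,\ket{v(s,u)}\,ds ,
\end{equation}
which proves (i).

Equations~\eqref{eq:ladder} and~\eqref{eq:Wdagger} give $\partial_s\ket{v(s,u)}=\sqrt2\,W^\dagger\ket{2;s}$, a vector of norm $\sqrt2$. Also, $\ket{v(0,u)}=\ket{1_u}$ depends isometrically on $u$. We can thus move along one ray to $s=0$, change $u$ along a great circle, and move out along another ray. The total length is at most $2\sqrt2R+\pi\le6R$.
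\end{proof}

Let $q=\lceil36R^2\rceil$. Let $\cal P$ be the set of projectors $G\kb vvG^\dagger$, where $v\in{\cal V}$ and $G$ is a product of at most $q$ phase gates. For $P\in{\cal P}$, the unitary $e^{i\theta P}$ is a product of at most $2q+1$ phase gates.

\begin{lemma}\label{lem:offdiag}
For all $v,v'\in{\cal V}$, the operator $\kb{v'}{v}$ has weight at most $2(q+1)$ over $\cal P$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:V}(ii), there are $v=v_0,v_1,\ldots,v_q=v'$ in $\cal V$ with $\|v_j-v_{j-1}\|\le6R/q$. Put $P_j=\kb{v_j}{v_j}$ and $X_j=P_j\cdots P_0$. Then $X_q=\lambda\kb{v'}{v}$, where
\[
|\lambda|=\prod_{j=1}^q|\langle v_j|v_{j-1}\rangle|\ge\Big(1-\frac{18R^2}{q^2}\Big)^q\ge\frac12 .
\]
For any operator $X$ we have the identity
\begin{equation}
P_jX=\frac13\sum_\theta e^{-i\theta}e^{i\theta P_j}Xe^{-i\theta P_j}+\bra{v_j}X\ket{v_j}P_j ,
\label{eq:identity}
\end{equation}
where $\theta$ runs over $0,\pm2\pi/3$. Indeed, the first term is $P_jX(I-P_j)$ and the second is $P_jXP_j$.

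Take $X=X_{j-1}$, which has norm at most one. The first term in Eq.~\eqref{eq:identity} conjugates by one more phase gate without increasing the weight. The second term adds at most one to the weight. By induction, $X_q$ has weight at most $q+1$ over $\cal P$. Dividing by $\lambda$ finishes the proof.
\end{proof}

By Lemmas~\ref{lem:V}(i) and~\ref{lem:offdiag}, $H$ has weight at most $\pi(q+1)B$ over $\cal P$. Taking Hermitian parts makes the coefficients real. So there is a finite real combination $H'=\sum_ic_iP^{(i)}$ of projectors in $\cal P$ with
\begin{equation}
\|H-H'\|\le\delta/4,\qquad b:=\sum_i|c_i|=O(BR^2).
\end{equation}
In particular, $\|e^{iH}-e^{iH'}\|\le\delta/4$. If $b=0$, a single test at the origin proves the proposition, so assume $b>0$.

\subsection{A product formula}

We use Campbell's random product formula~\cite{Cam19}, with a martingale estimate of the kind used in~\cite{Che21}. Let $U_1,\ldots,U_N$ be independent, each equal to $\exp[i\,{\rm sgn}(c_i)\,bP^{(i)}/N]$ with probability $|c_i|/b$, and let $\bar U=\E U_1$. Both $\bar U$ and $e^{iH'/N}$ are within $b^2/(2N^2)$ of $I+iH'/N$. Hence $\|\bar U^N-e^{iH'}\|\le b^2/N$. Next,
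\begin{equation}
U_N\cdots U_1-\bar U^N=\sum_{t=1}^N\bar U^{N-t}(U_t-\bar U)U_{t-1}\cdots U_1 .
\end{equation}
The $t$-th term has mean zero given $U_1,\ldots,U_{t-1}$, so distinct terms have zero expected Hilbert--Schmidt inner product. Each has mean squared norm at most
\[
\E\|U_t-\bar U\|_2^2\le\E\|U_t-I\|_2^2\le b^2/N^2 .
\]
Some realization of the product is therefore within $b/\sqrt N+b^2/N$ of $e^{iH'}$. This is at most $\delta/4$ for some $N=O(B^2R^4/\delta^2)$.

That realization is a product of at most $\Gamma=N(2q+1)=O(B^2R^6/\delta^2)$ phase gates. Implement each by Lemma~\ref{lem:gate} with $\delta'=\delta/(2\Gamma)$. The gates commute with $Q_0$ and all factors are contractions, so the concatenated list is within $\delta$ of $e^{iH}Q_0$. Since $R^2\le\Gamma$, its length is $O(\Gamma^4/\delta^3)=O(B^8R^{24}\delta^{-11})$. This proves Proposition~\ref{prop:steer}.

\section{Orthogonal states that require many tests}\label{app:lower}

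We prove Theorem~\ref{thm:lower} by counting, in the spirit of lower bounds for quantum circuits~\cite{Kni95}. An extra step is needed because the amplitudes are unbounded. It suffices to treat fixed lists, since random lists are mixtures of them.

If the right side of Eq.~\eqref{eq:lower} is less than one, no test is made and the error probability is $1/2$. By taking $c_1$ small, we may therefore assume that $d$ exceeds any given constant. Let $T$ now be the integer part of that right side, so that $1\le T\le d^2$. Put $L=d^5$.

\subsection{Reduction to finitely many receivers}

Take a list of at most $T$ tests. One of the intervals $(jL,(j+1)L]$, $1\le j\le T+1$, contains none of the numbers $|\alpha_t|$. Call a test {\em near} if it lies below this interval, and {\em far} if it lies above.

Fix a $1/L$-net of the ball of radius $(T+1)L\le2d^7$ in $\mathbb{C}^n$, with at most $(1+4d^{12})^{2n}\le d^{30n}$ points. Form a reduced receiver by first deleting the far tests, and then moving each near test to the closest net point.

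To compare the receivers, regard a test as the isometry $\chi\mapsto P_\alpha\chi\oplus Q_\alpha\chi$, whose first component is left alone afterwards. A deleted test is the isometry $\chi\mapsto0\oplus\chi$. Let the input be a unit vector $\ket\psi$ in the range of $\Pi$. With the far tests deleted, the surviving vector at every stage has the form
\[
\ket\psi-\sum_{t\ {\rm near}}b_t\ket{\alpha_t},\qquad|b_t|\le1 .
\]
By Eq.~\eqref{eq:far} and the gap of width $L$, its overlap with any far state is at most $2(T+1)/L$. A telescoping sum shows that the deletions change the final vector by $O(T^2/L)$. Since $\|P_\alpha-P_\beta\|\le|\alpha-\beta|$, rounding the near tests changes it by a further $O(T/L)$.

Hence, on all inputs with at most $k$ photons, the probability of each label changes by $O(1/d)$. This is at most $1/12$ for large $d$. Including the binary labels and the default label, the number of reduced receivers is at most
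\begin{equation}
2\,(2d^{30n}+1)^T\le d^{33nT}.
\label{eq:count}
\end{equation}

\subsection{A random pair of states}

Split the range of $\Pi$ into orthogonal subspaces of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, and let $\sigma_1,\sigma_2$ be the maximally mixed states on them. Then $\|\sigma_m\|_2\le\sqrt{3/d}$. Let $U$ be a Haar-random unitary on the range of $\Pi$. A fixed binary POVM has success probability
\begin{equation}
f(U)=\frac12\sum_{m=1}^2\Tr\Lambda_mU\sigma_mU^\dagger .
\end{equation}
We have $\E f=1/2$, because $\E\,U\sigma_mU^\dagger=\Pi/d$. By Cauchy--Schwarz, $|f(U)-f(V)|\le2\sqrt{3/d}\,\|U-V\|_2$.

We use concentration of measure on the unitary group~\cite[Theorem~5.17]{Mec19}: a function on $U(d)$ that is $\lambda$-Lipschitz in the Hilbert--Schmidt norm exceeds its mean by $t$ with probability at most $\exp[-(d-2)t^2/(24\lambda^2)]$. For large $d$ it gives
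\begin{equation}
\Pr\big[f(U)\ge7/12\big]\le e^{-c_2d^2},
\end{equation}
with an absolute constant $c_2>0$.

By Eqs.~\eqref{eq:lower} and~\eqref{eq:count}, there are at most $e^{33c_1d^2}$ reduced receivers. If $33c_1<c_2$, some $U$ makes all their success probabilities less than $7/12$. For this $U$, every receiver with at most $T$ tests has success probability at most $2/3$ on the orthogonal states $U\sigma_1U^\dagger$ and $U\sigma_2U^\dagger$. This proves Theorem~\ref{thm:lower}.

\end{document}
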